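\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mom}{\mathcal{M}}

\title{The Sharp Rate of Loss of Locality\\ in Iterated Operator Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator compression turns a patchwise basis $\Phi$ into the exponentially decaying basis $A^{-1}\Phi(\Phi^TA^{-1}\Phi)^{-1}$, which approximates the leftmost eigenvectors of a symmetric positive definite matrix $A$. We determine how much locality is lost when this map is applied $k$ times. We assume the usual bounds $\varepsilon$ on the error factor and $\delta$ on the stiffness matrix, together with exponential decay of $(I+\varepsilon A)^{-1}$, and we put $q=\varepsilon\delta$. The iterates are then well conditioned uniformly in $k$. For each fixed $q>0$, their worst-case localization length is of order $1+q+\dots+q^{k-1}$, and a graph Laplacian attains this order. In contrast, their average spread along any Lipschitz coordinate is $O(k^2\log^2k)$, which for $q>1$ is sharp up to the logarithms. We also construct a basis of the same size and the same order of approximation, with a larger error constant, whose localization length is $O(\log k)$. This order is optimal among well-conditioned bases.
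\end{abstract}

\section{Introduction}

The leftmost eigenpairs of a large sparse symmetric positive definite (SPD) matrix $A\in\R^{n\times n}$ are needed in graph partitioning, vibration analysis and electronic structure theory. The hierarchical eigensolver of Hou, Huang, Lam and Zhang \cite{HHLZ} obtains them from compressed problems. One divides the unknowns into $N$ patches, collects one unit vector from each patch in a matrix $\Phi$, and forms
\[
\mathcal T(\Phi)=A^{-1}\Phi(\Phi^TA^{-1}\Phi)^{-1}.
\]
This is the basis of least energy that is dual to $\Phi$. Its span captures the leftmost eigenvectors, its mass matrix is well conditioned, and its columns decay exponentially.

In Appendix A of \cite{HHLZ}, the output is used once more as the dual basis. The computed eigenvalues improve, and the authors remark that some locality is lost. No estimate is given. We ask what happens along the whole orbit
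\begin{equation}\label{eq:iter}
\Psi_0=\Phi,\qquad \Psi_{k+1}=\mathcal T(\Psi_k).
\end{equation}
The spaces $V_k=A^{-k}\operatorname{span}\Phi$ are those of inverse subspace iteration, but no orthogonalization is performed. Do the bases stay well conditioned, and how fast do they spread?

The answer is governed by the product $q=\varepsilon\delta$ of the error factor and the condition factor, which is the quantity that the partitioning algorithm of \cite{HHLP} keeps bounded. Under the assumptions (A1)--(A3) of Section \ref{sec:prelim}, which involve no spectral gap, we prove the following. All constants may depend on $q$.
\begin{itemize}
\item For every $k$, the mass matrix $\Psi_k^T\Psi_k$ has condition number at most $(2+4q)^2$ (Theorem \ref{thm:stable}).
\item The localization length of $\Psi_k$ is at most a constant times $\ell L_k$, where $\ell$ is the decay length of $(I+\varepsilon A)^{-1}$ and
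\[
L_k=1+q+\dots+q^{k-1}.
\]
For a weighted cycle, no well-conditioned basis of $V_k$ does better (Theorems \ref{thm:upper} and \ref{thm:lower}). The worst-case length is thus bounded for $q<1$, linear for $q=1$, and exponential for $q>1$.
\item The first spatial moment along any Lipschitz coordinate, averaged over the basis, is only $O(\ell k^2\log^2k)$. For $q>1$, this moment can be of order $k^2$, the worst-case moment of order $p>1$ is $q^{(p-1)k+o(k)}$, and a single basis vector can become nearly flat over the whole domain after $\log_qN+O(1)$ steps (Theorems \ref{thm:moment} and \ref{thm:examples}).
\item The space $V_k$ approximates an eigenvalue $\lambda$ with relative error $(\varepsilon\lambda)^{2k}$. A different basis with $N$ columns achieves $(t\varepsilon\lambda)^{2k}$, where $t=O(\log k)$, with localization length $O(\ell\log k)$. The order $\log k$ cannot be improved by any well-conditioned basis that approximates eigenvectors to order $k$ (Theorems \ref{thm:filter} and \ref{thm:loglower}).
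\end{itemize}
In the decompositions tabulated in \cite{HHLZ}, the product of $\varepsilon$ and the norm of the stiffness matrix lies between $4$ and $14$. So $q>1$ is the case met in practice.

\subsection{Overview of the analysis}
We measure locality by commutators with functions of position. The commutator of $\Psi_k$ has a component transverse to $V_k$. Each step multiplies this component on the left by a matrix of norm at most $\varepsilon$ and on the right by one of norm at most $\delta$, which explains the factor $q$. Turning this observation into exponential decay requires bounds on $\Psi_k$ that are uniform in $k$, so we prove stability first.

The average spread is small for a different reason. The space $V_k$ has a second basis, analogous to B-splines, which is badly conditioned but decays on the scale $\ell\log k$. Therefore only a few directions in $V_k$ can be affected by a given cut of the domain, and stability limits the contribution of each direction.

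\subsection{Previous Works}
Exponential decay of $\Psi_1$ was established by M{\aa}lqvist and Peterseim \cite{MP14} and Owhadi \cite{Owh} for elliptic operators, and in \cite{HHLP} for matrices with an energy decomposition. The bound $\kappa(\Psi_1^T\Psi_1)\le1+q$ is proved in \cite{HHLZ}. The space $V_2$ is a space of rough polyharmonic splines in the sense of \cite{OZB,LZZ}. Localized bases for operators of any fixed order are constructed in \cite{HZ,OS}. To our knowledge, these results do not identify the dependence of the decay rate on the order, and the orbit \eqref{eq:iter} has not been analyzed.

The approximation power of $V_k$ is essentially known. For $k=1$, see \cite{MP15}. Sande, Manni and Speleers \cite{SMS} prove estimates for spaces generated by repeated application of an integral operator. Lemma \ref{lem:moments}(a) and Proposition \ref{prop:accuracy} below are matrix versions of their argument, and we claim no novelty for them.

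Other multiscale methods reach high order by adding functions on each patch \cite{Maier,KKMW}, or run a subspace iteration separately on local domains \cite{CJLW}. Here the dimension stays equal to $N$ and the iteration is global. Localized bases of eigenspaces and the decay of spectral projectors and filters are treated in \cite{ELL,BBR}. Our use of exponential weights follows Combes and Thomas \cite{CT}, and our weighted cycle is the dimerized chain of Su, Schrieffer and Heeger \cite{SSH}.

\subsection{Outline}
Section \ref{sec:prelim} contains the assumptions and the algebra of one step. Section \ref{sec:stable} treats stability and accuracy, and Section \ref{sec:length} determines the localization length. The basis with logarithmic localization length is built in Section \ref{sec:filter} and then used in Section \ref{sec:spread} to bound the average spread. Section \ref{sec:conclusion} lists what remains open.

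\section{Preliminaries}\label{sec:prelim}

\subsection{Operator Compression}
Let $\mathcal P_1,\dots,\mathcal P_N$ partition the index set of the SPD matrix $A$, and let $d$ be a metric on the set of patches. The $i$th column of $\Phi\in\R^{n\times N}$ is a unit vector supported in $\mathcal P_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_A^2=x^TAx$. The orthogonal projections onto $V_k$ and $V_k^\perp$ are $P_k$ and $Q_k$. We assume that
\begin{align}
\|Q_0x\|^2&\le\varepsilon\|x\|_A^2\quad\text{for all }x\in\R^n,\tag{A1}\\
\|\Psi_1^TA\Psi_1\|&\le\delta.\tag{A2}
\end{align}
The error factor and the condition factor of \cite{HHLP,HHLZ} are admissible values of $\varepsilon$ and $\delta$. We put $q=\varepsilon\delta$. The letters $C$ and $c$ denote positive constants that depend only on $q$, unless a subscript shows a further dependence.

Replacing $A$ by $\varepsilon A$ does not change $\Psi_k$. \emph{In all proofs we therefore take $\varepsilon=1$ and $\delta=q$.}

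\subsection{Localization Norms}
A real function $\rho$ on the set of patches acts as a diagonal matrix on both $\R^N$ and $\R^n$. For a matrix $T$ between any two of these spaces, put
\[
T(z)=e^{z\rho}Te^{-z\rho}\quad(z\in\mathbb C),\qquad T'=\rho T-T\rho .
\]
Then $\frac{d}{dz}T(z)=T'(z)$, the prime obeys the Leibniz rule, and $(T^T)'=-(T')^T$. The norm of $T(z)$ depends only on $\operatorname{Re}z$. Define
\[
|T|_\gamma=\sup\{\|T(z)\|:\ |\operatorname{Re}z|\le\gamma,\ \rho\text{ is $1$-Lipschitz}\}.
\]
This norm is submultiplicative and invariant under transposition. If $\Psi$ has columns $\psi_i$, the choice $\rho=d(i,\cdot)$ gives
\[
\sum_je^{2\gamma d(i,j)}\|\psi_i\|_{\mathcal P_j}^2\le|\Psi|_\gamma^2,
\]
where $\|\cdot\|_{\mathcal P_j}$ is the norm of the restriction to $\mathcal P_j$. We say that $\Psi$ has \textbf{localization length} $1/\gamma$ if $|\Psi|_\gamma\le C$.

When proving upper bounds we fix $\rho$ and take $|\cdot|_\gamma$ for this $\rho$ alone. All estimates are uniform in $\rho$. The Schwarz lemma and the Cauchy estimate give
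\begin{equation}\label{eq:cauchy}
\|T(z)-T\|\le\frac{2|z|}{\gamma}|T|_\gamma\quad(|z|\le\gamma),\qquad
\|T'\|\le\frac{|T|_\gamma}{\gamma},\qquad |T'|_{\gamma/2}\le\frac{2|T|_\gamma}{\gamma}.
\end{equation}

Our last assumption is that, for some $\ell\ge1$,
\begin{equation}
G=(I+\varepsilon A)^{-1}\quad\text{satisfies}\quad |G|_{1/\ell}\le2.\tag{A3}
\end{equation}
By \eqref{eq:cauchy} and a Neumann series, (A3) always holds with $\ell=1+4\varepsilon|A|_1$. If $A$ couples only patches at distance at most one, then $A(z)$ has exponential type at most one, so $|A|_1\le e\|A\|$ by the Phragm\'en--Lindel\"of principle. Apart from their effect on $\ell$, neither $\|A\|$ nor the patch sizes enter our bounds.

\subsection{One Step of the Iteration}
For $j\ge0$, put
\[
S_{j+1}=\Psi_{j+1}^TA\Psi_{j+1}=(\Psi_j^TA^{-1}\Psi_j)^{-1},\qquad K_j=A^{-1}-\Psi_{j+1}S_{j+1}^{-1}\Psi_{j+1}^T .
\]
Direct multiplication gives
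\begin{equation}\label{eq:ident}
\Psi_j^T\Psi_{j+1}=I,\qquad A\Psi_{j+1}=\Psi_jS_{j+1},\qquad K_j\Psi_j=0,\qquad AK_j=I-\Psi_j\Psi_{j+1}^T .
\end{equation}
Equivalently,
\[
H_j=\begin{pmatrix}A&\Psi_j\\ \Psi_j^T&0\end{pmatrix}\quad\text{has the inverse}\quad
R_j=\begin{pmatrix}K_j&\Psi_{j+1}\\ \Psi_{j+1}^T&-S_{j+1}\end{pmatrix}.
\]

\begin{lemma}\label{lem:comm}
Let $\rho$ be any real function on the patches. Put $W_0=0$, $B_{-1}=0$, and
\begin{equation}\label{eq:rec}
W_{j+1}=K_jW_jS_{j+1}-K_jA'\Psi_{j+1},\qquad B_j=B_{j-1}^T+W_j^T\Psi_{j+1}.
\end{equation}
Then $\Psi_j'=W_j+\Psi_jB_{j-1}$ for $j\ge0$, and $W_j=(I-\Psi_j\Psi_{j-1}^T)(Q_j\rho P_j)\Psi_j$ for $j\ge1$.
\end{lemma}

\begin{proof}
We have $\Psi_0'=0$. The upper right block of $R_j'=-R_jH_j'R_j$ reads
\[
\Psi_{j+1}'=K_j\Psi_j'S_{j+1}-K_jA'\Psi_{j+1}+\Psi_{j+1}(\Psi_j')^T\Psi_{j+1}.
\]
If the first formula holds for $j$, then \eqref{eq:ident} gives $K_j\Psi_j'=K_jW_j$ and $(\Psi_j')^T\Psi_{j+1}=B_j$. Hence it holds for $j+1$. The matrix $I-\Psi_j\Psi_{j-1}^T$ annihilates $V_j$, and it fixes $W_j$ because $\Psi_{j-1}^TK_{j-1}=0$. Applying it to $\Psi_j'$ gives the second formula.
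\end{proof}

\section{Stability And Accuracy Of The Iterates}\label{sec:stable}

We first show that the spaces $V_k$ inherit both assumptions on the partition.

\begin{lemma}\label{lem:moments}
Assume (A1) and (A2) with $\varepsilon=1$.
\begin{itemize}
\item[(a)] If $w\perp V_k$, then $w^TA^jw$ is nondecreasing in the integer $j\ge-2k-1$. Moreover, $\|Q_kx\|\le\|x\|_A$ for all $x$, and $\|K_k\|\le1$.
\item[(b)] If $k\ge1$ and $u\in V_k$, then $\|Au\|\le q\|u\|$.
\end{itemize}
\end{lemma}

\begin{proof}
For every nonzero vector $w$, the sequence $w^TA^jw$ is log-convex by the Cauchy--Schwarz inequality.

(a) Assumption (A1) says that $\|A^{-1/2}Q_0\|\le1$. Since $A^{-k}w\perp V_0$, we get $w^TA^{-2k-1}w\le w^TA^{-2k}w$, and log-convexity gives the monotonicity. Comparing $j=-1$ and $j=0$ yields $\|A^{-1/2}Q_k\|\le1$, which is the second claim. Finally, $w=K_kf$ is orthogonal to $V_k$, so $\|w\|^2\le w^TAw=w^Tf$ by \eqref{eq:ident}.

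(b) Write $A^{k-1}u=\Psi_1x$. Then $\|A^ku\|=\|S_1x\|\le q\|\Phi^T\Psi_1x\|\le q\|A^{k-1}u\|$. The ratios $\|A^ju\|/\|A^{j-1}u\|$ are nondecreasing in $j$, so the first is at most $q$.
\end{proof}

The increments $\Psi_{j+1}-\Psi_{j-1}$ are square summable in energy. By itself this would allow $\|\Psi_k\|$ to grow like $\sqrt k$. However, their low-frequency parts decay geometrically, and this gives a uniform bound.

\begin{thm}\label{thm:stable}
Assume (A1) and (A2). For every $k\ge1$,
\[
\|S_k\|\le\delta,\qquad (2+4q)^{-1}I\preceq\Psi_k^T\Psi_k\preceq(2+4q)I .
\]
\end{thm}

\begin{proof}
Fix a unit vector $x$, and put $u_j=\Psi_jx$ and $d_j=u_{j+1}-u_{j-1}$. By \eqref{eq:ident}, $d_j\perp V_j$. Thus $d_j$ is $A$-orthogonal to $V_{j+1}$, and
\begin{equation}\label{eq:pyth}
\|u_{j-1}\|_A^2=\|u_{j+1}\|_A^2+\|d_j\|_A^2 .
\end{equation}
Since $\|u_1\|\ge\|\Phi^Tu_1\|=1$, we have $x^TS_2^{-1}x=u_1^TA^{-1}u_1\ge\|u_1\|^4/\|u_1\|_A^2\ge1/q$. So $S_1$ and $S_2$ have norm at most $q$, and \eqref{eq:pyth} extends this to all $S_k$.

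Next, $P_0u_1=u_0$ and $P_1u_2=P_1u_0$. Lemma \ref{lem:moments}(a) therefore gives $\|u_i\|^2\le1+\|u_i\|_A^2\le1+q$ for $i=1,2$. Choose $i\in\{1,2\}$ with the parity of $k$. Then $u_k=u_i+\sum_jd_j$, where $j=i+1,i+3,\dots,k-1$. Let $\Pi$ be the spectral projection of $A$ for $[0,\frac12]$. By Lemma \ref{lem:moments}(a),
\[
\|\Pi d_j\|\le2^{-j}\|A^{-j}d_j\|\le2^{-j}\|d_j\|_A .
\]
The Cauchy--Schwarz inequality and \eqref{eq:pyth} give $\|\Pi u_k\|\le\sqrt{1+q}+(q-\|u_k\|_A^2)^{1/2}$. Also $\|(I-\Pi)u_k\|^2\le2\|u_k\|_A^2$. Hence $\|u_k\|^2\le2(1+q)+2q$. The lower bound follows from $x=\Psi_{k-1}^Tu_k$.
\end{proof}

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$, and let $\mathcal E_\lambda$ be the span of the eigenvectors with eigenvalue at most $\lambda$. We recall a standard Ritz estimate \cite{KO}. If every $u\in\mathcal E_{\lambda_i}$ lies within $A$-distance $\theta\|u\|_A$ of a subspace $V$, and $\theta<1$, then the $i$th Ritz value $\tilde\lambda_i$ of $A$ on $V$ satisfies
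\begin{equation}\label{eq:ritz}
0\le(\tilde\lambda_i-\lambda_i)/\tilde\lambda_i\le\theta^2 .
\end{equation}

\begin{prop}\label{prop:accuracy}
Assume (A1), and let $k\ge1$. Every $u\in\mathcal E_\lambda$ lies within $A$-distance $(\varepsilon\lambda)^k\|u\|_A$ of $V_k$. In particular, \eqref{eq:ritz} holds on $V_k$ with $\theta=(\varepsilon\lambda_i)^k$ whenever $\varepsilon\lambda_i<1$.
\end{prop}

\begin{proof}
The error $w$ of the $A$-orthogonal projection of $u$ onto $V_k$ is orthogonal to $V_{k-1}$. Lemma \ref{lem:moments}(a), which uses only (A1), gives
\[
\|w\|_A^2=w^TAu\le\|A^{1/2-k}w\|\,\|A^{1/2+k}u\|\le\|w\|_A\,\lambda^k\|u\|_A.\qedhere
\]
\end{proof}

\section{The Localization Length}\label{sec:length}

Recall that $L_k=1+q+\dots+q^{k-1}$.

\begin{thm}\label{thm:upper}
Assume (A1)--(A3). For every $k\ge1$, we have $|\Psi_k|_\gamma\le C$ with $\gamma=c/(\ell L_k)$.
\end{thm}

For $q>1$ the last few steps dominate, and the recursion \eqref{eq:rec} can be estimated directly. For $q\le1$ errors from all steps accumulate, and we pass to coordinates in which the iteration is linear.

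\subsection{The Case $q>1$}
Let $\gamma_*=c_*/(\ell q^k)$, with $c_*\le\frac12$ to be chosen. Let $\gamma$ be the largest number in $[0,\gamma_*]$ such that
\begin{equation}\label{eq:boot}
\|R_j(z)-R_j\|\le q^{j-k}\qquad\text{for all } z\in[-\gamma,\gamma]\text{ and }0\le j<k .
\end{equation}
The constants $C$ below do not depend on $c_*$.

By Lemma \ref{lem:moments} and Theorem \ref{thm:stable}, $\|R_j\|\le C$. Hence $|R_j|_\gamma\le C$ for $j<k$, and $|\Psi_j|_\gamma\le C$ for $j\le k$. By \eqref{eq:ident}, also $|AK_j|_\gamma+|A\Psi_{j+1}|_\gamma\le C$ for $j<k$. We have $A'=-(I+A)G'(I+A)$, and $|G'|_\gamma\le4\ell$ by \eqref{eq:cauchy}. Therefore
\begin{equation}\label{eq:force}
|X^TA'Y|_\gamma\le C\ell\qquad\text{for }X,Y\in\{K_j,\Psi_{j+1}\},\quad j<k.
\end{equation}

Since $\|K_j\|\le1$ and $\|S_{j+1}\|\le q$, the relations \eqref{eq:rec}, \eqref{eq:boot} and \eqref{eq:force} give
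\[
|W_{j+1}|_\gamma\le q(1+q^{j-k})^2|W_j|_\gamma+C\ell .
\]
The product $\prod_{j<k}(1+q^{j-k})^2$ is at most $e^{2/(q-1)}$, so $|W_j|_\gamma\le C\ell q^j$. Summing the second recursion in \eqref{eq:rec} gives $|B_j|_\gamma\le C\ell q^j$, and Lemma \ref{lem:comm} gives $|\Psi_j'|_\gamma\le C\ell q^j$, for $j<k$. From $R_j'=-R_jH_j'R_j$ and \eqref{eq:force} we conclude that $|R_j'|_\gamma\le C\ell q^j$.

Integrating in $z$, we find that the left side of \eqref{eq:boot} is at most $Cc_*q^{j-k}$. Choose $c_*$ with $Cc_*\le\frac12$. Continuity and the maximality of $\gamma$ then force $\gamma=\gamma_*$. As $L_k\ge q^{k-1}$, this proves Theorem \ref{thm:upper} for $q>1$.\qed

\medskip
Assumption (A2) stays true when $\delta$ is increased. Applying the argument above with $\max(q,2)$ and $k=2$, we obtain for every $q>0$
\begin{equation}\label{eq:first}
|K_0|_{c/\ell}+|\Psi_1|_{c/\ell}+|\Psi_2|_{c/\ell}\le C .
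\end{equation}

\subsection{The Case $q\le1$}

\emph{Step 1: spectral coordinates.} We use the $\pi/4$ angle bound of Davis and Kahan \cite{DK}, whose short proof we include. Put $J=P_1-Q_1$ and $D=A-I-\tau J$ with $\tau>0$. By Lemma \ref{lem:moments}, $D$ is negative definite on $V_1$ and positive definite on $V_1^\perp$. So its negative spectral subspace has dimension $N$, and $JD+DJ\preceq0$. For $u$ in that subspace, $(e^{sD}u)^TJe^{sD}u$ is nonincreasing in $s$ and tends to zero. Thus $u^TJu\ge0$.

Let $\tau\to0$ along a subsequence. We obtain an orthogonal splitting $\R^n=\mathcal H_-\oplus\mathcal H_+$ with $\dim\mathcal H_-=N$, in which $A=\operatorname{diag}(A_-,A_+)$ with $A_-\preceq I$ and $A_+\succeq I$. All principal angles between $\mathcal H_-$ and $V_1$ are at most $\pi/4$. Hence $V_1$ is the graph of a map $X_1:\mathcal H_-\to\mathcal H_+$ with $\|X_1\|\le1$. The min--max principle and Lemma \ref{lem:moments}(b) give $\|A_-\|=\lambda_N\le q$. The matrix $A^{-1}$ acts on graphs by the linear map
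\[
\mathcal LX=A_+^{-1}XA_-,\qquad \|\mathcal L\|\le q,\qquad \|\mathcal L^m(\mathcal L-I)\|\le\frac2{m+1}.
\]
The last bound follows from $(\mathcal L-I)X=(A_+^{-1}-I)XA_-+X(A_--I)$ and the inequality $x^m(1-x)\le1/(m+1)$ on $[0,1]$.

\emph{Step 2: the weighted subspaces.} For any subspace $V$,
\[
A(z)^{-1}V=\{G(z)y:\ (I-G(z))y\in V\}.
\]
Write $G_{\pm\pm}$ for the blocks of $G(z)$. It follows that $A(z)^{-1}$ sends the graph of $X$ to the graph of
\[
(G_{+-}+G_{++}Y)(G_{--}+G_{-+}Y)^{-1},\qquad
Y=(I-G_{++}+XG_{-+})^{-1}\big(G_{+-}+X(I-G_{--})\big),
\]
provided that the two inverses exist. At $z=0$ the off-diagonal blocks vanish, while $G_{--}\succeq\frac12I$ and $I-G_{++}\succeq\frac12I$. So this map is holomorphic and bounded by $C$ on the set $\|X\|<3$, $|z|<c/\ell$. By the Schwarz lemma and the Cauchy estimate, it has the form $\mathcal LX+F_z(X)$, where on $\|X\|\le2$ both the norm and the Lipschitz constant of $F_z$ are at most $\eta=C\ell|z|$.

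Let $z$ be complex with $|z|\le c/(\ell L_k)$, so that $\eta L_k$ is as small as we wish. By \eqref{eq:first}, \eqref{eq:cauchy} and Theorem \ref{thm:stable}, the range of $\Psi_1(z)$ is the graph of some $X_1(z)$ with $\|X_1(z)-X_1\|\le\eta$, after enlarging the constant in $\eta$. By induction, the range of $\Psi_j(z)$ is the graph of a holomorphic $X_j(z)$ with
\begin{equation}\label{eq:Xclose}
\|X_j(0)\|\le1,\qquad\|X_j(z)-X_j(0)\|\le\eta L_j\le\tfrac12\qquad(1\le j\le k).
\end{equation}

The differences $\Delta_j=X_{j+1}(z)-X_j(z)$ satisfy $\|\Delta_{j+1}-\mathcal L\Delta_j\|\le\eta\|\Delta_j\|$. If $q<1$, this gives $\|\Delta_j\|\le Cr^j$ for $j<k$, with $r=(1+q)/2$. If $q=1$, we start the recursion at $i=\lceil j/2\rceil$, where $\Delta_i=(\mathcal L-I)X_i(z)+F_z(X_i(z))$. We get
\[
\|\Delta_j\|\le\frac4{j-i+1}+\eta+\eta\sum_{l=i}^{j-1}\|\Delta_l\| .
\]
Thus $\mu=\max_{j<k}j\|\Delta_j\|$ satisfies $\mu\le8+\eta k+\eta k\mu$. Since $\eta k\le\frac12$, we obtain $\|\Delta_j\|\le C/j$.

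\emph{Step 3: the weighted bases.} Write $\Psi_j(z)=\binom{I}{X_j(z)}\Gamma_j(z)$ with $\Gamma_j(z)$ invertible. By Theorem \ref{thm:stable}, $\|\Gamma_j(0)^{\pm1}\|\le C$. For $2\le j<k$, the identity $\Psi_j(-z)^T(\Psi_{j+1}(z)-\Psi_{j-1}(z))=0$ becomes
\[
\Gamma_{j+1}(z)=(I-\Lambda_j(z))\Gamma_{j-1}(z),\qquad
\Lambda_j(z)=\big(I+X_j(-z)^TX_{j+1}(z)\big)^{-1}X_j(-z)^T(\Delta_j+\Delta_{j-1}).
\]
At $z=0$ the inverse equals $\Gamma_{j+1}(0)\Gamma_j(0)^T$. By \eqref{eq:Xclose}, it therefore exists and is bounded by $C$ when $c$ is small.

Apply Step 2 with $j+1$ in place of $k$. On the disc $|z|\le c/(\ell L_{j+1})$ we have $\|\Lambda_j(z)\|\le C/j$ if $q=1$, and $\|\Lambda_j(z)\|\le Cr^j$ if $q<1$. By the Schwarz lemma, $e_j=\|\Lambda_j(z)-\Lambda_j(0)\|$ is at most $C\ell|z|$ in the first case and $C\ell|z|r^j$ in the second. In both cases $\sum_{j<k}e_j\le C$ for $|z|\le c/(\ell L_k)$. Finally,
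\[
\|\Gamma_{j+1}(0)^{-1}\Gamma_{j+1}(z)\|\le(1+Ce_j)\,\|\Gamma_{j-1}(0)^{-1}\Gamma_{j-1}(z)\| .
\]
Starting from \eqref{eq:first}, we obtain $\|\Gamma_k(z)\|\le C$, and so $\|\Psi_k(z)\|\le C$. This completes the proof of Theorem \ref{thm:upper}.\qed

\subsection{A Graph Laplacian That Attains The Bound}
Given $q>0$, put $\sigma=\frac12\min(1,q)$, $a=(1-\sigma)/2$ and $b=(q-\sigma)/2$. Take a cycle with $2N$ vertices whose edge weights alternate between $a$ and $b$. Let $A$ be its Laplacian plus $\sigma I$. The patches are the pairs joined by the edges of weight $a$, the columns of $\Phi$ are constant on the patches, and $d$ is the cyclic distance.

\begin{thm}\label{thm:lower}
This matrix satisfies (A1)--(A3) with $\varepsilon=1$, $\delta=q$ and $\ell=C$. Let $k\ge1$, and let $N$ be even and sufficiently large in terms of $k$ and $q$. If $Y$ is any basis of $V_k$ with $Y^TY\succeq I$, then
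\[
|Y|_\gamma\ge\frac{q}{16}\,\gamma L_k\qquad\text{for all }\gamma>0 .
\]
\end{thm}

\begin{proof}
Deleting the edges of weight $b$ shows that $A\succeq(\sigma+2a)Q_0=Q_0$. In the patch basis $(1,\pm1)/\sqrt2$, the block circulant matrix $A$ has the symbol
\[
\hat A(\xi)=\begin{pmatrix}\sigma+b-b\cos\xi&-ib\sin\xi\\ ib\sin\xi&1+b+b\cos\xi\end{pmatrix}.
\]
Hence $S_1\preceq\Phi^TA\Phi\preceq qI$. Assumption (A3) holds because $A$ couples only adjacent patches and $\|A\|\le1+q$.

At frequency $\xi$, the space $V_k$ is spanned by $\hat A(\xi)^{-k}e_1$. Since $\hat A(\pi)=\operatorname{diag}(q,1)$, this vector is proportional to $(1,\tau_k(\xi))$ near $\pi$, with $\tau_k(\pi)=0$. Differentiate the relation
\[
\tau_k=\frac{\hat A_{21}+\hat A_{22}\tau_{k+1}}{\hat A_{11}+\hat A_{12}\tau_{k+1}}
\]
at $\xi=\pi$. This gives $\dot\tau_{k+1}(\pi)=q\dot\tau_k(\pi)+ib$, and so $|\dot\tau_k(\pi)|=bL_k$.

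Multiplication by $\zeta(j)=\frac N{2\pi}e^{2\pi ij/N}$ shifts the frequency by $2\pi/N$. Testing at frequency $\pi$, we get $\liminf\|Q_k\zeta P_k\|\ge bL_k\ge qL_k/4$ as $N\to\infty$ through even values. On the other hand, the real and imaginary parts of $\zeta$ are $1$-Lipschitz. For either of them, $Q_k\rho P_k=Q_kY'Y^\dagger$, where $Y^\dagger$ is the pseudoinverse. So \eqref{eq:cauchy} gives $\|Q_k\zeta P_k\|\le2|Y|_\gamma/\gamma$.
\end{proof}

For $q>1$ the contrast in this example is $b/a=2q-1$. Exponential loss of locality thus occurs in one dimension, with a contrast arbitrarily close to one.

\section{A Filtered Basis With Logarithmic Localization Length}\label{sec:filter}

Theorem \ref{thm:lower} shows that a different normalization of $V_k$ cannot help. We therefore change the space. The idea is to raise $A$ to the $k$th power near the bottom of the spectrum only, where (A1) controls the angle between the eigenvectors and $\Phi$.

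Let $t$ be the least integer with $k(2/3)^{t-1}\le\frac12$. Then $3\le t\le C\log(2k)$. Define
\begin{equation}\label{eq:filter}
F=(I-G^t)^{k-1},\qquad E=A(I-F),\qquad \widetilde\Psi_k=(I-K_0E)^{-1}\Psi_1 .
\end{equation}
We will use Crouzeix's theorem \cite{Cro}: for every square matrix $T$ and every polynomial $p$, the norm $\|p(T)\|$ is at most $12$ times the maximum of $|p|$ on the numerical range of $T$.

\begin{thm}\label{thm:filter}
Assume (A1)--(A3), and let $k\ge1$. Then $\widetilde\Psi_k$ is well defined, $\Phi^T\widetilde\Psi_k=I$, and $|\widetilde\Psi_k|_\gamma\le C$ with $\gamma=c/(\ell t)$. For $u\in\mathcal E_\lambda$, the error $w=u-\widetilde\Psi_k\Phi^Tu$ satisfies
\[
\varepsilon^{-1/2}\|w\|\le\|w\|_A\le(t\varepsilon\lambda)^k\|u\|_A .
\]
\end{thm}

\begin{proof}
We have $E=p(G)$ for the polynomial $p(x)=x^{-1}(1-x)\big(1-(1-x^t)^{k-1}\big)$. On $[0,\frac23]$ it satisfies $0\le p\le kx^{t-1}\le\frac12$, and on $[\frac23,1]$ it satisfies $0\le p\le(1-x)/x\le\frac12$. Thus $\|K_0E\|\le\|E\|\le\frac12$, and $\widetilde\Psi_k$ is well defined. From $\widetilde\Psi_k=\Psi_1+K_0E\widetilde\Psi_k$ and \eqref{eq:ident} we obtain
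\begin{equation}\label{eq:galerkin}
\Phi^T\widetilde\Psi_k=I,\qquad Q_0AF\widetilde\Psi_k=0 .
\end{equation}

Let $\Omega$ be the set of complex $x$ within distance $c/t$ of $[0,1]$. If $x\in\Omega$ and $|x|\le\frac23$, then $|1-(1-x^t)^{k-1}|\le2k|x|^t\le|x|$. If $x\in\Omega$ and $|x|>\frac23$, then for small $c$ we have $|\arg x^t|\le\pi/4$ and $|x^t|\le\sqrt2$, so that $|1-x^t|\le1$. In both cases $|p(x)|\le3$.

For $|z|\le c/(\ell t)$, the numerical range of $G(z)$ lies in $\Omega$ by \eqref{eq:cauchy}. Crouzeix's theorem gives $\|E(z)\|\le36$, and hence $\|E(z)-E\|\le C\ell t|z|$. Together with \eqref{eq:first}, this yields $\|K_0(z)E(z)\|\le\frac34$ after $c$ is decreased. The bound on $|\widetilde\Psi_k|_\gamma$ follows.

By \eqref{eq:galerkin}, $w\perp V_0$ and $w^TAFw=w^TAFu$. Lemma \ref{lem:moments}(a) gives $\|A^{-1/2}w\|\le\|w\|\le\|w\|_A$. Since $AF=A-E$ and $1-(1+\lambda)^{-t}\le t\lambda$, we conclude that
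\[
\tfrac12\|w\|_A^2\le w^TAFw\le\|A^{-1/2}w\|\,\|A^{3/2}Fu\|\le\|w\|_A\,\lambda(t\lambda)^{k-1}\|u\|_A .
\]
As $t\ge2$, this proves the last claim.
\end{proof}

The identity $\Phi^T\widetilde\Psi_k=I$ implies $\widetilde\Psi_k^T\widetilde\Psi_k\succeq I$, so this basis is also uniformly well conditioned. By \eqref{eq:ritz}, its relative eigenvalue error is at most $(t\varepsilon\lambda_i)^{2k}$ when $t\varepsilon\lambda_i<1$. We next show that the length $\log k$ is needed even for constant coefficients, whatever the error constant may be.

\begin{thm}\label{thm:loglower}
Let $A$ be the Laplacian of the unweighted cycle with $2N$ vertices plus $N^{-1}I$, with consecutive pairs as patches and $d$ the cyclic distance. Fix $k\ge1$ and $\gamma,\beta,C_0>0$. Suppose that for infinitely many $N$ there is $Y\in\R^{2N\times N}$ with $Y^TY\succeq I$ and $|Y|_\gamma\le\beta$, such that every unit eigenvector with eigenvalue $\lambda$ lies within Euclidean distance $C_0\lambda^k$ of $\operatorname{span}Y$. Then
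\[
\min(\gamma,1)\le C_\beta/\log(2k).
\]
\end{thm}

\begin{proof}
Let $Q=I-Y(Y^TY)^{-1}Y^T$. By \eqref{eq:cauchy} and a Neumann series, $|Q|_{4h}\le C_\beta$ with $h=c_\beta\min(\gamma,1)\le1$. Hence $|Q_{xy}|\le C_\beta e^{-2h|y-x|}$, where the difference of two vertices is represented in $(-N,N]$. The function
\[
g_N(\xi)=\frac1{2N}\sum_{x,y}Q_{xy}e^{i\xi(y-x)}
\]
is therefore bounded by $C_\beta/h$ on the strip $|\operatorname{Im}\xi|<h$.

For $\xi\in(\pi/N)\mathbb Z$, the number $g_N(\xi)$ is the squared distance from a normalized plane wave to the complex span of $Y$. So $0\le g_N(\xi)\le C_0^2(N^{-1}+\xi^2)^{2k}$. The mean of these values over a period is $\operatorname{tr}Q/(2N)=\frac12$. By Montel's theorem, a subsequence converges locally uniformly on the strip. The limit $g$ vanishes to order at least $4k$ at the origin, and $g(\xi_0)\ge\frac12$ for some $\xi_0\in[-\pi,\pi]$.

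The function $\tanh(\pi\xi/(4h))$ maps the strip conformally onto the unit disc. The Schwarz lemma gives
\[
\frac12\le\frac{C_\beta}h\tanh\Big(\frac{\pi^2}{4h}\Big)^{4k}\le\frac{C_\beta}h\exp\big(-4ke^{-\pi^2/(2h)}\big).
\]
Thus $4k\le e^{C_\beta/h}$, which is the assertion.
\end{proof}

\section{The Average Spread}\label{sec:spread}

We return to the iterates $\Psi_k$. The localization length records the worst tail of the worst basis vector. To describe a typical one, define for $p\ge1$
\[
\Mom_p(\Psi)=\sup_\rho\frac1N\sum_{i,j}|\rho(i)-\rho(j)|^p\,\|\psi_i\|_{\mathcal P_j}^2,
\]
where $\rho$ ranges over the $1$-Lipschitz functions. On a cycle, or on a grid of fixed dimension, this is comparable to the same average with $d(i,j)^p$ in place of $|\rho(i)-\rho(j)|^p$.

\subsection{Upper Bounds}
The filtered basis provides a substitute for B-splines in $V_k$.

\begin{lemma}\label{lem:bspline}
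Assume (A1)--(A3), and let $t$ and $\gamma$ be as in Theorem \ref{thm:filter}. Then $V_k$ has a basis $Z$ with $|Z|_\gamma\le C(2t)^k$ and $\|Z^\dagger\|\le(1+q)^k$.
\end{lemma}

\begin{proof}
Put $Z=A^{-k}(AF\widetilde\Psi_k)$. Its columns lie in $V_k$ by \eqref{eq:galerkin}. Since $A^{-1}=G(I-G)^{-1}$, we have $Z=h(G)\widetilde\Psi_k$ with $h(x)=(x+x^2+\dots+x^t)^{k-1}$. On the set $\Omega$ from the proof of Theorem \ref{thm:filter} we have $|h|\le(2t)^k$. Crouzeix's theorem gives the first bound. Next, $h(x)\ge x^{k-1}$ on $[0,1]$. So for $y\in\R^N$, repeated use of Lemma \ref{lem:moments}(b) gives
\[
\|y\|\le\|\widetilde\Psi_ky\|\le\|(I+A)^{k-1}Zy\|\le(1+q)^{k-1}\|Zy\| .\qedhere
\]
\end{proof}

Only the logarithm of the condition number of $Z$ will enter the next proof.

\begin{thm}\label{thm:moment}
Assume (A1)--(A3). For all $k\ge1$ and $p\ge1$,
\[
\Mom_p(\Psi_k)\le C_p\,\ell^p\,k^{p+1}\log^2(2k)\,L_k^{p-1}.
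\]
In particular, $\Mom_1(\Psi_k)\le C\ell k^2\log^2(2k)$.
\end{thm}

\begin{proof}
Fix a $1$-Lipschitz function $\rho$, and let $\chi_a$ be the indicator of $\{\rho>a\}$. Up to sign, the $i$th column of $\chi_aZ-Z\chi_a$ is the part of $Ze_i$ that lies on the other side of the cut from patch $i$. Its norm is at most $|Z|_\gamma e^{-\gamma|\rho(i)-a|}$. Hence
\[
T=Q_k\chi_aP_k=\sum_iQ_k(\chi_aZ-Z\chi_a)e_ie_i^TZ^\dagger
\]
is a sum of matrices of rank at most one, with norms at most $b_i=C(2t(1+q))^ke^{-\gamma|\rho(i)-a|}$.

Let $r$ be the number of indices with $b_i>1$, and let $T_2$ be the sum of the remaining terms. The singular values satisfy $s_{r+j}(T)\le s_j(T_2)$, and $\|T\|\le1$. So the trace norm obeys $\|T\|_*\le\sum_i\min(1,b_i)$. Integrating in $a$ gives
\begin{equation}\label{eq:area}
\int_\R\|Q_k\chi_aP_k\|_*\,da\le CN\gamma^{-1}k\log t\le CN\ell k\log^2(2k).
\end{equation}

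Now apply Lemma \ref{lem:comm} to the function $\chi_a$. All $\Psi_j$ are bounded by Theorem \ref{thm:stable}. Thus $\|W_j\|_*\le C\|Q_j\chi_aP_j\|_*$ and $\|B_j\|_*\le C\sum_{i\le j}\|W_i\|_*$. It follows that
\[
\|\chi_a\Psi_k-\Psi_k\chi_a\|_F^2\le C\|\chi_a\Psi_k-\Psi_k\chi_a\|_*\le C\sum_{j=1}^k\|Q_j\chi_aP_j\|_* .
\]
The integral of the left side over $a$ equals $\sum_{i,j}|\rho(i)-\rho(j)|\,\|\psi_i\|^2_{\mathcal P_j}$, where $\psi_i$ are the columns of $\Psi_k$. So \eqref{eq:area} proves the case $p=1$.

For $p>1$, take $\gamma_k=c/(\ell L_k)$ from Theorem \ref{thm:upper}, and put $R=\gamma_k^{-1}\log(eL_k)\le Ck\ell L_k$. The pairs with $|\rho(i)-\rho(j)|\le R$ contribute at most $R^{p-1}\Mom_1(\Psi_k)$. The other pairs contribute at most
\[
2|\Psi_k|_{\gamma_k}^2\sup_{r\ge R}r^pe^{-2\gamma_kr}\le C_p\gamma_k^{-p}e^{-\gamma_kR}\le C_p\ell^pL_k^{p-1}.\qedhere
\]
\end{proof}

\subsection{Extremal Examples}
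Fix $q>1$. For $O\in\R^{N\times N}$, let $A$ be the matrix of the energy
\begin{equation}\label{eq:family}
q\|x-O^Ty\|^2+\|y\|^2,\qquad (x,y)\in\R^N\times\R^N .
\end{equation}
Patch $i$ consists of the unknowns $x_i$ and $y_i$, and $\Phi x=(x,0)$. Then (A1) holds with $\varepsilon=1$, and (A2) holds with $\delta=q$ because $S_1\preceq\Phi^TA\Phi=qI$. If $|O|_1\le4$, as in all cases below, then (A3) holds with $\ell=C$.

\begin{thm}\label{thm:examples}
Let $q>1$. Among the matrices \eqref{eq:family} with $|O|_1\le4$, the following occur.
\begin{itemize}
\item[(a)] For every sufficiently large $k$, there is an example on a cycle with $\Mom_1(\Psi_k)\ge ck^2$.
\item[(b)] For $p>1$ and every sufficiently large $k$, there is an example on a cycle with $\Mom_p(\Psi_k)\ge c_pq^{(p-1)k}$.
\item[(c)] For every $N$ and $0<\theta\le c$, there is an example on a path with the following property. For all $k\ge\log_q(N/\theta^2)$, the normalized first column of $\Psi_k$ lies within distance $C\theta$ of the flat vector $(0,N^{-1/2}\mathbf 1)$.
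\end{itemize}
\end{thm}

\begin{proof}
First let $N=1$ and $O=s\in\R$. Then
\[
A^{-1}=\begin{pmatrix}q^{-1}+s^2&s\\ s&1\end{pmatrix},\qquad \Psi_k=\begin{pmatrix}f_k(s)\\ g_k(s)\end{pmatrix}.
\]
The functions $f_k$ and $g_k$ are smooth, $g_k$ is odd, and both are positive for $s>0$ and $k\ge1$. Theorem \ref{thm:stable} gives $c\le f_k^2+g_k^2\le C$. For $s>0$, the ratio $\tau_k=g_k/f_k$ satisfies $\tau_0=0$ and $1/\tau_{k+1}=s+1/(q(s+\tau_k))$. By induction,
\begin{equation}\label{eq:slope}
\frac1{\tau_k}\le\frac{qs}{q-1}+\frac{q^{-k}}s,\qquad\text{and hence}\quad g_k(s)\ge c\quad\text{for }q^{-k}\le s\le1 .
\end{equation}
For general $O$, the singular value decomposition splits the iteration into such scalar problems. If $Ov=su$ and $O^Tu=sv$ with $s$ real, then $\Psi_kv=(f_k(s)v,\,g_k(s)u)$.

For (a) and (b), let $U$ be the cyclic shift and let $O=\frac12e^{-m}(U^m-U^{-m})$, so that $|O|_1\le1$. The lower block of $\Psi_k$ is circulant with symbol $\pm ih(m\xi)$, where
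\[
h(\xi)=g_k(e^{-m}\sin\xi)=\sum_ja_je^{ij\xi}.
\]
As $N\to\infty$, its entries converge to the Fourier coefficients of the symbol. Testing with the real and imaginary parts of the function $\zeta$ from Theorem \ref{thm:lower}, we obtain
\begin{equation}\label{eq:fatou}
\liminf_{N\to\infty}\Mom_p(\Psi_k)\ge c_p\,m^p\sum_j|j|^p|a_j|^2 .
\end{equation}

(a) Take $m=\lfloor\frac k2\log q\rfloor$ and $\xi_0=2q^{-k/2}$. By \eqref{eq:slope}, $h\ge c$ on $[\xi_0,1]$ and $h\le-c$ on $[-1,-\xi_0]$. Therefore
\[
\sum_j|j||a_j|^2=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\frac{|h(\xi)-h(\eta)|^2}{|e^{i\xi}-e^{i\eta}|^2}\,d\xi\,d\eta
\ge c\int_{\xi_0}^1\!\int_{\xi_0}^1\frac{d\xi\,d\eta}{(\xi+\eta)^2}\ge c\log\frac1{4\xi_0}\ge ck .
\]
Since $m\ge ck$, the claim follows from \eqref{eq:fatou}.

(b) Take $m=1$ and $\xi_0=6q^{-k}$. Then $h(0)=0$, $h(\xi_0)\ge c$ and $\|h\|_\infty\le C$. The de la Vall\'ee Poussin mean of $h$ that reproduces the frequencies $|j|\le R$ has degree at most $2R$ and is bounded by $3\|h\|_\infty$. Bernstein's inequality gives
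\[
c\le|h(\xi_0)-h(0)|\le6R\xi_0\|h\|_\infty+2\sum_{|j|>R}|a_j| .
\]
For $R=\lfloor c'q^k\rfloor$ with $c'$ small, the last sum is thus bounded below by a positive constant. The Cauchy--Schwarz inequality yields $\sum_j|j|^p|a_j|^2\ge c_pR^{p-1}$, and \eqref{eq:fatou} applies.

(c) Define $O$ by $Oe_1=\theta N^{-1/2}e_1$ and $Oe_i=e_i-e_{i-1}$ for $i\ge2$. Put $\bar u=N^{-1/2}\mathbf 1$. The solution of $Ox=y$ is $x_1=(N/\theta)\bar u^Ty$ and $x_i=\sum_{l\ge i}y_l$ for $i\ge2$. Hence
\[
\|(\theta/N)O^{-1}-e_1\bar u^T\|\le\theta .
\]
So the smallest singular value $s$ of $O$ lies between $\theta/(2N)$ and $2\theta/N$. Its singular vectors can be chosen with $\|v-e_1\|+\|u-\bar u\|\le C\theta$. If $q^k\ge N/\theta^2$, then \eqref{eq:slope} gives $f_k(s)\le C\theta$ and $g_k(s)\ge c$. Since $\|\Psi_k\|\le C$, we conclude that $\|\Psi_ke_1-g_k(s)(0,\bar u)\|\le C\theta$.
\end{proof}

Part (c) shows that the averaging in Theorem \ref{thm:moment} cannot be dropped. The matrices in (b) and (c) couple only patches at distance at most two. The matrix in (a) has exponentially small couplings at distances of order $k$, which (A3) permits.

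\section{Conclusion And Future Works}\label{sec:conclusion}

Under (A1)--(A3), repeated operator compression is stable for any number of steps, and its worst-case loss of locality is set by the product $q=\varepsilon\delta$. When $q>1$, each step can multiply the localization length by $q$, although the average spread stays polynomial in the number of steps. This loss is not forced by the order of approximation, since the filtered basis \eqref{eq:filter} reaches order $k$ with the optimal length $\log k$.

Several points remain open. Our bounds on the first moment differ by a factor $\log^2k$, and we do not know whether the order $k^2$ can occur for couplings of bounded range on patches of bounded size. The constants in Theorem \ref{thm:upper} are not shown to be uniform as $q\to1$. Finally, we have studied exact bases only. Using the filtered basis inside the eigensolver of \cite{HHLZ} would require an analysis of truncation errors and a numerical study.

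\end{document}
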